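\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\SZKL}{\mathsf{SZK}_{\mathsf L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Linear Codes Compute on Strongly Asymmetric Channels:\\ The Complexity of Polarization Factors and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polarization factor (PF) of Qi and Wang is the conditional entropy of one channel output given other outputs whose inputs satisfy linear relations. We study the complexity of approximating it, for arbitrary linear relations, on a fixed \emph{strongly asymmetric} channel. This class is defined by an explicit inequality. It contains every binary-input binary-output channel that has positive capacity and is not symmetric, and almost every binary-input channel with a given finite output alphabet.

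We prove that linear codes can compute on such a channel. For every function $f$ there is a randomized linear encoder whose channel output reveals $f(x)$ and nothing else about the message $x$, up to error $\epsilon$. Its length is polynomial in $\ln(1/\epsilon)$ and in the branching-program size of $f$. It follows that telling a nearly minimal PF from a nearly maximal one is hard for logspace statistical zero knowledge, and so is approximating the mutual information of a linear code. If the channel is also finite with rational entries, the PF problem is complete for that class, and an efficient algorithm that decodes all reliable linear codes from random noise would solve graph isomorphism and quadratic residuosity. On symmetric channels only affine Boolean functions can be computed in this way, and the complexity of the PF is left open.
\end{abstract}

\section{Introduction}
The mutual information (MI) of a linear code on a binary-input memoryless channel (BMC) is a basic quantity of coding theory, and channel polarization \cite{arikan} is a statement about the MI of nested linear codes. Qi and Wang \cite{qw} expand this MI along the channel outputs. Each term, called a polarization factor (PF), is the entropy of one output given others, and it is determined by the channel and the linear relations among the inputs. For Ar{\i}kan's kernel they describe these relations by trees of serial and parallel combinations. Their aim is efficient evaluation on arbitrary BMCs, and they propose an extension to large kernels. A large kernel can impose any linear relations at all. This raises the question of how hard a general PF is to evaluate.

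Some cases are easy. The subchannels of Ar{\i}kan's kernel can be approximated by quantization \cite{tv}. On the erasure channel an exact PF is \#P-hard, because it includes two-terminal network reliability \cite{valiant}, but every PF can be estimated by sampling and Gaussian elimination. For general codes on other channels, bounds on the MI are known \cite{eos}.

The classical hardness theorem for decoding \cite{bmvt} does not answer the question. It concerns a received word chosen by an adversary, whereas a PF is an average over channel noise. For random noise, the usual evidence is the assumed hardness of learning parity with noise \cite{bfkl}, supported by reductions from other decoding problems \cite{blvw}. Certain decoding problems are known to be solvable with a statistical zero-knowledge oracle \cite{blvw,dj}. We know of no earlier reduction from a problem outside coding theory to the approximation of a PF, or to decoding under random noise, on a fixed BMC.

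The closest result is due to Dvir, Gutfreund, Rothblum and Vadhan \cite{dgrv}. They show that approximating the entropy of a \emph{cubic} map over $\F_2$ is complete for $\SZKL$, the class of problems with statistical zero-knowledge proofs whose verifier and simulator run in logarithmic space. The class contains graph isomorphism, quadratic residuosity and the decisional Diffie--Hellman problem. In a PF, however, the encoder has degree one, and the channel acts on each bit separately. \textbf{Our objective is to show that channel asymmetry supplies all the missing nonlinearity.} The contributions are as follows.
\begin{itemize}
\item We define strongly asymmetric channels (Definition~\ref{def:asym}). They include every two-output channel with crossover probabilities $p_0\ne p_1$ and $p_0+p_1\ne1$, however close it is to a binary symmetric channel (BSC).
\item On every strongly asymmetric channel, a linear encoder can make the output reveal any prescribed function of the message and essentially nothing more (Theorem~\ref{thm:main}). For two-output channels of positive capacity, this is possible exactly when the channel is not a BSC (Corollary~\ref{cor:dich}).
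\item On every such channel, even the coarsest approximation of a PF is $\SZKL$-hard. It is $\SZKL$-complete when the channel is finite and rational (Theorem~\ref{thm:pf}).
\item The hardness extends to the MI of a linear code and to the subchannels of a general kernel with earlier bits frozen to zero. For finite rational channels it also extends to decoding under random noise (Corollaries~\ref{cor:mi}--\ref{cor:dec}).
\end{itemize}

The main new ingredient is an identity for parallel combinations. Send one random bit through $m$ copies of a channel, complementing it in some of the copies. On average, the divergence of the output from a product law depends on the \emph{parity} of the number of complemented copies. We show that this dependence can be much larger than the information that the output carries about the parity. A code of suitable rate is then either detectable or invisible, according to parities that the receiver cannot otherwise see.

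The other ingredients are adapted from earlier work. We use randomized encodings \cite{ik00,ik02,aik} and channel resolvability \cite{hv,hayashi}, the latter in a square-root regime familiar from covert communication \cite{bloch}. Repairing a leaky encoding by secret sharing is the strategy used for additive encodings in \cite{begi}. Our error reduction follows \cite{bgw,hm}. Secure computation over a one-way noisy channel was studied in \cite{gikos}, but there the sender may compute nonlinear functions itself.

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:main} constructs the encoders, and Section~\ref{sec:pf} determines the complexity of the PF. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:dis} discusses what remains open.

\emph{Notations:} Logarithms are natural, and $h_{\rm b}$ is the binary entropy function. We write $X_a^b=(X_a,\dots,X_b)$ and $\mathrm i=\sqrt{-1}$. Total variation distance is denoted by $\|P-P'\|\in[0,1]$. To \emph{split} a bit into $k$ shares means to choose $k$ bits uniformly at random subject to their sum being that bit. The channel is fixed, and implied constants may depend on it.

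\section{Preliminary}\label{sec:pre}
\subsection{Channels and polarization factors}
A BMC $W$ is a pair of probability laws $W_0,W_1$ on an arbitrary output space. Put $Q=(W_0+W_1)/2$ and define $T$ by
\[
dW_x=\bigl(1+(-1)^xT\bigr)\,dQ .
\]
Expectations of functions of $T$ are taken under $Q$, so $|T|\le1$ and $\E T=0$. The MI of $W$ under a uniform input is $I(W)$. The channel is \emph{symmetric} if an involution of the output space exchanges $W_0$ and $W_1$.

Following the terminology of \cite{qw}, a \emph{serial combination} (SC) splits the input into shares and sends each through its own copy of the channel. A \emph{parallel combination} (PC) sends the same input through every copy.

\begin{definition}\label{def:asym}
Let
\[
\eta(W)=\E T^2,\qquad
\alpha(W)=\sup_{\xi\in\mathbb R}\bigl|\E\bigl[\sgn(T)|T|^{\mathrm i\xi}\bigr]\bigr|,
\]
where the integrand is zero at $T=0$. The channel is \emph{strongly asymmetric} if $\alpha(W)^2>\eta(W)$.
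\end{definition}

A symmetric channel has $\alpha=0$. A strongly asymmetric channel has $0<\eta<1$, and hence $I(W)>0$.

\begin{property}\label{pr:generic}
(a) A two-output channel with crossover probabilities $p_0\ne p_1$ and $p_0+p_1\neq1$ is strongly asymmetric. (b) On each finite output alphabet with at least two letters, Lebesgue-almost every channel is strongly asymmetric.
\end{property}
\begin{IEEEproof}
See Appendix~\ref{app:a}.
\end{IEEEproof}

\begin{example}
For the Z-channel with $p_0=0$ and $p_1=1/2$, we have $T=1/3$ with probability $3/4$ and $T=-1$ otherwise. Thus $\eta=1/3$, and $\xi=\pi/\ln3$ gives $\alpha=1$.
\end{example}

\begin{definition}
Let $X_1^L$ be uniform on a linear code $\C\subseteq\F_2^L$, and let $Y_1^L$ be the channel output. Write $I(\C)=I(X_1^L;Y_1^L)$. The \emph{normalized PF} of the first coordinate is
\[
\Lambda(\C)=I(X_1;Y_1\mid Y_2^L)/I(W)\in[0,1].
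\]
\end{definition}

When the entropies are finite, the PF of \cite{qw} is $h(Y_1\mid Y_2^L)=h(Y_1\mid X_1)+\Lambda(\C)I(W)$. So $\Lambda$ is the PF rescaled to the unit interval. We use only this definition from \cite{qw}, and none of its evaluation formulas.

\begin{property}\label{pr:tv}
Suppose that $X_1$ is not identically zero. Let $\tau$ be the distance between the laws of $Y_2^L$ given $X_1=0$ and given $X_1=1$. Then
\[
\Lambda\ge1-\tau,\qquad
\Lambda I(W)\le h_{\rm b}\Bigl(\frac{1-\tau}2\Bigr),\qquad
(1-\Lambda)I(W)\ge\tfrac12\tau^2(\E|T|)^2 .
\]
\end{property}
\begin{IEEEproof}
See Appendix~\ref{app:b}.
\end{IEEEproof}

\subsection{Basic definitions for encodings}
\begin{definition}\label{def:enc}
A family of laws $(P_x)_{x\in\F_2^n}$ \emph{encodes} a function $f$ with error $\epsilon$ if there are a decoder $D$ and laws $S_z$ such that, for every $x$,
\[
P_x\{y:D(y)\ne f(x)\}\le\epsilon,\qquad \|P_x-S_{f(x)}\|\le\epsilon .
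\]
A \emph{linear encoder} is a map $x\mapsto xA+rB$, where $A,B$ are binary matrices and $r$ is a uniform vector unknown to the receiver. It \emph{realizes} $f$ on $W$ with error $\epsilon$ if the laws of its channel output encode $f$ with error $\epsilon$. A function is \emph{realizable} if it can be realized with arbitrarily small error. The channel is \emph{universal} if every function is realizable.
\end{definition}

Splitting into shares is a linear encoder, and a composition of linear encoders is linear.

\begin{property}\label{pr:comp}
Let $\rho$ be a uniform vector and let $A_1,\dots,A_s$ be linear maps. Suppose that the laws of the list $\bigl(g_j(A_j(x,\rho))\bigr)_{j\le s}$ encode $f$ with error $\delta$, and that each $g_j$ is realized with error $\epsilon$. Then $f$ is realized with error $\delta+s\epsilon$, and the length is the sum of the $s$ lengths.
\end{property}
\begin{IEEEproof}
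Apply the encoder of $g_j$ to $A_j(x,\rho)$, independently for each $j$. The list is decoded correctly except with probability $s\epsilon$, and $f(x)$ is then decoded from it. Given $(x,\rho)$, the output is within $s\epsilon$ of a product law that depends only on the list. The law of the list is within $\delta$ of one that depends only on $f(x)$.
\end{IEEEproof}

We use three published results. A map has \emph{branching-program size} $S$ if its output bits are computed by given branching programs of total size $S$. We take $S$ to be at least the number of inputs.

\begin{fact}[\cite{ik02,aik}]\label{f:ik}
Given a map $f$ of branching-program size $S$, one can construct in time polynomial in $S$ a polynomial map $\hat f(x,\rho)$ over $\F_2$, of total degree at most three, whose laws under uniform $\rho$ encode $f$ with error zero.
\end{fact}

\begin{fact}[\cite{dgrv}]\label{f:sd}
The following promise problem is $\SZKL$-complete. Given maps $f_0,f_1$ by branching programs, decide whether their output laws on uniform inputs have distance at least $2/3$ or at most $1/3$.
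\end{fact}

\begin{fact}[\cite{sv}]\label{f:sv}
Fix $0<b<a^2<a<1$. For each $n$ one can efficiently compute a composition of SC and PC operations, using $n^{O(1)}$ channel copies, with the following effect on every binary-input channel. If its two output laws have distance at least $a$, the new distance is at least $1-2^{-n}$. If they have distance at most $b$, the new distance is at most $2^{-n}$.
\end{fact}

In \cite{sv}, SC and PC are called the XOR and direct-product constructions.

\section{Computation by linear codes}\label{sec:main}
We first show that a parallel combination is sensitive to a parity that it hardly reveals. We then turn this sensitivity into a test for the zero vector, and build every function from such tests.

\subsection{Parity dependence of a parallel combination}
For a BMC $V$ with associated variable $T$, put $\ell=\artanh T$ and
\[
\varphi(\omega)=\E\bigl[\sqrt{1-T^2}\cos(\omega\ell)\bigr],\qquad
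\psi(\omega)=\E\bigl[\sqrt{1-T^2}\sin(\omega\ell)\bigr].
\]
Expressions containing the factor $\sqrt{1-T^2}$ are set to zero when $|T|=1$. Both functions are continuous and bounded by one in absolute value.

\begin{lemma}\label{lem:sc}
Let $W$ be strongly asymmetric. For all sufficiently large $k$, the serial combination $V$ of $k$ copies of $W$ satisfies $\sup_\omega\psi(\omega)^2>\eta(V)$.
\end{lemma}
\begin{IEEEproof}
Write $\eta=\eta(W)$. The variable associated with $V$ is $T_V=T_1\cdots T_k$, where the $T_j$ are independent copies of $T$. Hence $\eta(V)=\eta^k$. By dominated convergence we can fix $s=\sigma+\mathrm i\xi$ with $0<\sigma<1$ such that
\[
a=\E\bigl[\sgn(T)|T|^s\bigr]\quad\text{satisfies}\quad |a|>\eta^{(1-\sigma)/2}.
\]
Let $\ell=\artanh T_V$ and $b_k=\E\bigl[\sqrt{1-T_V^2}\,\sgn(\ell)|\ell|^s\bigr]$. The function $\sqrt{1-t^2}(\artanh t)^s-t^s$ is bounded on $(0,1]$ and is $O(t^2)$ near zero. Therefore $b_k=a^k+O(\eta^k)$. Since $|a|>\eta$, we have $|b_k|\ge|a|^k/2$ for large $k$.

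The Mellin transform of the sine is
\[
\int_0^\infty\sin(\omega\ell)\,\omega^{-s-1}d\omega=c(s)\sgn(\ell)|\ell|^s,
\qquad c(s)=-\Gamma(-s)\sin(\pi s/2)\ne0 .
\]
The integral of the absolute value is $O(|\ell|^\sigma)$, and $\sqrt{1-T_V^2}=1/\cosh\ell$. Fubini's theorem thus gives
\[
c(s)b_k=\int_0^\infty\psi(\omega)\,\omega^{-s-1}d\omega .
\]
Let $M=\sup|\psi|$. Because $|\ell|\le\cosh\ell$, we have $|\psi(\omega)|\le\min\{\omega,M\}$ for $\omega>0$, and so
\[
|c(s)b_k|\le M^{1-\sigma}\Bigl(\frac1{1-\sigma}+\frac1\sigma\Bigr).
\]
Thus $M^2\ge c'|a|^{2k/(1-\sigma)}$ with $c'>0$ independent of $k$. This exceeds $\eta^k$ for large $k$.
\end{IEEEproof}

Fix such a channel $V$. From here to the end of the proof of Theorem~\ref{thm:main}, the symbols $Q,T,\eta,\varphi,\psi$ refer to $V$. Fix $\beta>0$ with
\begin{equation}\label{eq:beta}
\eta<\beta^2<\sup_\omega\psi(\omega)^2 .
\end{equation}

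Let $m$ be a multiple of four. A \emph{block} has inputs $v\in\F_2^{m-2}$ and $w\in\F_2$. It forms the word
\[
x=\Bigl(v,\ 0,\ w+\sum_jv_j\Bigr)\in\F_2^m
\]
and sends $x+(r,\dots,r)$ through $m$ copies of $V$, where $r$ is a fresh uniform bit. This is a parallel combination for $r$, complemented according to $x$. With $\varsigma_j=(-1)^{x_j}$, the output density with respect to $Q^m$ is
\[
q_{v,w}=\frac12\prod_j(1+\varsigma_jT_j)+\frac12\prod_j(1-\varsigma_jT_j).
\]
For uniform $v$, define $D_w=\E_v\int q_{v,w}\ln q_{v,w}\,dQ^m$. This is an average of divergences, so $D_w\ge0$.

\begin{lemma}\label{lem:pc}
We have
\begin{align}
\int(\E_vq_{v,w})^2\,dQ^m&=1+\eta^m,\label{eq:leak}\\
\Delta\triangleq\frac{D_0-D_1}2&=\int_{\mathbb R}\psi(\omega)^m\nu(\omega)\,d\omega,
\qquad \nu(\omega)=\frac1{2(1+\omega^2)\cosh(\pi\omega/2)} .\label{eq:delta}
\end{align}
In particular, $\Delta\ge c\beta^m$ for some $c>0$ independent of $m$.
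\end{lemma}
\begin{IEEEproof}
When $v$ is uniform, the transmitted word is uniform among the words of parity $w$. Hence $\E_vq_{v,w}=1+(-1)^w\prod_jT_j$, which gives \eqref{eq:leak}.

Put $A=\prod_j(1+\varsigma_jT_j)$ and $B=\prod_j(1-\varsigma_jT_j)$. Then
\begin{equation}\label{eq:split}
q_{v,w}\ln q_{v,w}=\frac{A\ln A+B\ln B}2-\frac{A+B}2\ln2
+\sqrt{AB}\;\kappa\Bigl(\sum_j\varsigma_j\ell_j\Bigr),
\end{equation}
where $\ell_j=\artanh T_j$, the last term is zero if $AB=0$, and
\[
\kappa(z)=\tfrac12\bigl[e^z\ln(1+e^{-2z})+e^{-z}\ln(1+e^{2z})\bigr]
=\cosh z\,\ln(2\cosh z)-z\sinh z .
\]
The first two terms of \eqref{eq:split} integrate to $mI(V)-\ln2$, whatever the signs $\varsigma_j$ are.

The function $\kappa$ decays exponentially and satisfies $\kappa-\kappa''=1/\cosh z$. The Fourier transform of $1/\cosh z$ is $\pi/\cosh(\pi\omega/2)$. Fourier inversion therefore gives $\kappa(z)=\int e^{\mathrm i\omega z}\nu(\omega)d\omega$. Since $\sqrt{AB}=\prod_j\sqrt{1-T_j^2}$, the last term of \eqref{eq:split} integrates to
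\[
\int\prod_j\bigl(\varphi(\omega)+\mathrm i\varsigma_j\psi(\omega)\bigr)\,\nu(\omega)\,d\omega .
\]
The density $q_{v,w}$ is unchanged when all signs are reversed. Averaging over $v$ is thus the same as averaging over all sign vectors with product $(-1)^w$. Only the empty and the full product of signs survive, and they contribute $\varphi^m+(-1)^w(\mathrm i\psi)^m$. As $4\mid m$, this proves \eqref{eq:delta}.

Finally, $\psi^m\ge0$ everywhere, and $|\psi|>\beta$ on some interval.
\end{IEEEproof}

\textbf{Remark 1:} Equation \eqref{eq:leak} says that about $\eta^{-m}$ blocks with independent uniform $v$ are needed to learn $w$. By \eqref{eq:delta}, about $m^2\beta^{-2m}$ blocks suffice for the difference between $D_0$ and $D_1$ to exceed the random fluctuations. Inequality \eqref{eq:beta} leaves room between these two numbers.

\subsection{Realization of arbitrary functions}
\begin{theorem}\label{thm:main}
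Every strongly asymmetric channel $W$ is universal. A map of branching-program size $S$ is realized on $W$ with error $\epsilon\in(0,1/2)$ by a linear encoder of length polynomial in $S$ and $\ln(1/\epsilon)$. For fixed $W$, its matrices can be computed deterministically in time polynomial in the same parameters.
\end{theorem}
\begin{IEEEproof}
Steps 1--3 construct encoders of constant size, so their efficiency does not matter. Steps 4 and 5 give the polynomial bounds. A use of $V$ is a linear encoder followed by uses of $W$, so we may work with $V$.

\textbf{Step 1: The zero test is realizable.}

Fix $n$. The zero test is the indicator of $w=0$, for $w\in\F_2^n$. Choose $\theta$ with $\eta<\theta<\beta^2$, and put $N=\lceil\theta^{-m}\rceil$ and $g=N\Delta$. All limits in this step are as $m\to\infty$ through multiples of four. By Lemma~\ref{lem:pc},
\begin{equation}\label{eq:limits}
N\eta^m\to0,\qquad g\to\infty,\qquad
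\delta\triangleq\frac{4n(m^2+1)}{N\Delta^2}\to0 .
\end{equation}

Use $nN$ blocks, and give block $(i,j)$ the inputs $(v_{ij},w_i)$. Write $v=(v_{ij})$ and $\Pi=Q^{mnN}$. For the given $w$, let $\mathcal L_v=\prod_{i,j}q_{v_{ij},w_i}$ be the output density with respect to $\Pi$.

Suppose first that $v$ is uniform and $Y$ is the resulting output. Then $\ln\mathcal L_v(Y)$ is a sum of $nN$ independent terms, and its mean is $\mu_w=N\sum_iD_{w_i}$. Each term has second moment at most $m^2+1$, because $q\le2^m$ and $q\ln^2q\le1$ for $q\le1$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\bigl\{|\ln\mathcal L_v(Y)-\mu_w|>g/2\bigr\}\le\delta .
\end{equation}
Moreover, $0\le\mu_w\le\mu_0-2g$ for every $w\ne0$.

Now choose a code whose size lies between these two levels. Let $K=\lceil(\mu_0-g)/\ln2\rceil$ and $M=2^K$, so that
\[
g\le\mu_0-g\le\ln M\le\mu_0-g+1 .
\]
The encoder draws $u\in\F_2^K$ uniformly and sets $v=uG$, for a matrix $G$ to be fixed. This encoder is linear, and its output density is $P_w=M^{-1}\sum_u\mathcal L_{uG}$. We identify densities with their laws. Take $G$ uniformly at random for the moment. The vectors $uG$ with $u\ne0$ are then uniform and pairwise independent.

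For $w=0$, define the event
\[
\mathcal E=\bigl\{y:\max_u\mathcal L_{uG}(y)\ge e^{\mu_0-g/2}\bigr\}.
\]
Markov's inequality and \eqref{eq:cheb} give
\begin{equation}\label{eq:detect}
\Pi(\mathcal E)\le Me^{-\mu_0+g/2}\le e^{1-g/2},\qquad
\E_GP_0(\mathcal E^c)\le\delta+1/M .
\end{equation}

For $w\ne0$ we use the truncated second-moment argument of \cite{hayashi}. Let $\mathcal L'_v$ equal $\mathcal L_v$ where $\mathcal L_v\le e^{\mu_0-3g/2}$, and zero elsewhere. Put $P'=M^{-1}\sum_{u\ne0}\mathcal L'_{uG}$, so that $P'\le P_w$. Since $\mu_w+g/2\le\mu_0-3g/2$, \eqref{eq:cheb} gives
\[
\E_G\int P'\,d\Pi\ge1-\delta-1/M .
\]
In the second moment, bound the diagonal terms by the truncation level. For the other terms, use pairwise independence and \eqref{eq:leak}. The result is
\[
\E_G\int(P')^2d\Pi\le\frac{e^{\mu_0-3g/2}}M+\int(\E_v\mathcal L_v)^2d\Pi
\le e^{-g/2}+(1+\eta^m)^{nN}.
\]
By \eqref{eq:limits}, these two bounds imply $\E_G\int(P'-1)^2d\Pi\to0$. Hence
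\begin{equation}\label{eq:hide}
\E_G\|P_w-\Pi\|=\E_G\int(1-P_w)_+\,d\Pi\le\E_G\int|1-P'|\,d\Pi\to0 .
\end{equation}

There are finitely many $w$. For large $m$, a single matrix $G$ therefore makes all the errors in \eqref{eq:detect} and \eqref{eq:hide} as small as desired. The decoder declares $w=0$ on $\mathcal E$. The two laws required by Definition~\ref{def:enc} are $P_0$ and $\Pi$.

\textbf{Step 2: Every equality test is realizable.}

Fix $b\in\F_2^n$. The equality test is the indicator of $w=b$. A linear encoder cannot add the constant $b$, so we proceed as follows. Draw $e\in\F_2^t$ uniformly. For each nonzero $a\in\F_2^t$, reveal whether
\[
(w,e)\in\{(0,0),(b,a)\}.
\]
This set is a subspace, so membership is a zero test of a linear image of $(w,e)$.

Condition on $e\neq0$. If $w\ne b$, every test fails. If $w=b$, exactly one test succeeds, and its index is uniform. The list thus encodes the equality test with error $2^{-t}$. Now apply Step~1 and Property~\ref{pr:comp}.

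\textbf{Step 3: Every cubic map is realizable.}

Consider first $F(a,b,c,d)=abc+d$ over $\F_2$. For an integer $k$, put $R=\lceil(3/2)^k\rceil$. Make the following independent splittings:
\[
b=\sum_{i\le R}b_i,\qquad a=\sum_{j\le k}a_{ij}\ \text{ for each } i\le R,\qquad d=\sum_{i,j}d_{ij}.
\]
For each $(i,j)$, reveal the outcomes of the three equality tests
\[
(a_{ij},d_{ij})=(0,1),\qquad (a_{ij},b_i,d_{ij})=(1,0,1),\qquad (a_{ij},b_i,c+d_{ij})=(1,1,1).
\]
With $e_{ij}=a_{ij}b_ic+d_{ij}$, these outcomes are
\begin{equation}\label{eq:view}
e_{ij}(1+a_{ij}),\qquad e_{ij}a_{ij}(1+b_i),\qquad e_{ij}a_{ij}b_i .
\end{equation}
Their sum is $e_{ij}$, and $\sum_{i,j}e_{ij}=F$. So the list of outcomes determines $F$.

The list specifies exactly three things: the array $e$, the shares $a_{ij}$ with $e_{ij}=1$, and the shares $b_i$ for which some $j$ has $e_{ij}a_{ij}=1$. The array $e$ is uniform subject to having sum $F$, and it is independent of the shares of $a$ and $b$.

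Define an ideal list by \eqref{eq:view}, with the same law for $e$ but with all $a_{ij}$ and $b_i$ independent and uniform. Its law depends only on $F$. Call a list \emph{safe} if every row $i$ contains an entry $e_{ij}=0$, and some row has $e_{ij}a_{ij}=0$ for all $j$. A safe list specifies only a proper subset of the shares in each splitting of $a$ and $b$. These shares are independent and uniform, so a safe list has the same probability in the real and ideal experiments.

The distance between the two laws is therefore at most the ideal probability of an unsafe list. This is at most
\[
2\Bigl[R2^{-k}+\bigl(1-(3/4)^k\bigr)^R\Bigr],
\]
where the factor two accounts for conditioning a uniform array on its sum. The bound tends to zero as $k\to\infty$. By Step~2 and Property~\ref{pr:comp}, $F$ is realizable.

Next, let a polynomial of degree at most three have nonconstant monomials $M_1,\dots,M_s$. Write each as a product of three variables, with repetition if needed. Split zero into shares $d_1,\dots,d_s$ and reveal
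\begin{equation}\label{eq:mono}
M_1+d_1,\ \dots,\ M_s+d_s .
\end{equation}
This list is uniform subject to its sum, so it encodes the polynomial with error zero. Each entry is a value of $F$. Treating the coordinates independently shows that every cubic map is realizable.

\textbf{Step 4: Error reduction at polylogarithmic cost.}

Regard $F(a,b,c,d)=abc+d$ as a function over $\F_8$. It is a cubic map from $\F_2^{12}$ to $\F_2^3$. Call a linear encoder \emph{$p$-good} if, for every input $x$, it has decoding error at most $p$ and
\[
P_x\ge(1-p)S_{F(x)}
\]
for some probability laws $S_z$. A $p$-good encoder realizes $F$ with error $p$.

By Step~3, $F$ can be realized with any error $\epsilon_0>0$. Each value $z$ has $512$ preimages. The largest measure below $S_z$ and below all the corresponding $P_x$ has mass at least $1-512\epsilon_0$. After normalizing this measure, we see that a $(1/30)$-good encoder exists. We fix one; it depends only on $W$.

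We claim that six copies of a $p$-good encoder give a $15p^2$-good encoder. Choose independent uniform polynomials $a(t),b(t),c(t)$ of degree at most one and $d(t)$ of degree at most three, subject to having constant terms $a,b,c,d$. Fix distinct nonzero points $t_1,\dots,t_6\in\F_8$. Apply copy $j$ to $(a(t_j),b(t_j),c(t_j),d(t_j))$. The resulting encoder is $\F_2$-linear.

Copy $j$ realizes $e(t_j)$, where $e(t)=a(t)b(t)c(t)+d(t)$ has degree at most three and $e(0)=F(x)$. Six evaluations of such a polynomial allow one error to be corrected. The decoding error is thus at most $\binom62p^2=15p^2$.

For the second condition, generate the output of copy $j$ using an independent coin. With probability $1-p$, draw it from $S_{e(t_j)}$. Otherwise call $j$ \emph{exposed}, and draw it from the remaining part of its law, which may depend on all four inputs of that copy. With probability at least $1-15p^2$, at most one index is exposed.

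The polynomial $e$ is uniform subject to $e(0)=F(x)$, and it is independent of $a(t),b(t),c(t)$. For any one $j$, the triple $(a(t_j),b(t_j),c(t_j))$ is uniform, and together with $e$ it determines $d(t_j)$. Given that at most one index is exposed, the output law therefore depends only on $F(x)$. This proves the claim.

After $l$ iterations we have $15p\le2^{-2^l}$, and the length is $O(6^l)$. So $F$ is realized with error $\epsilon$ at length $O(\ln^3(1/\epsilon))$. Restricting the inputs to $\F_2\subset\F_8$ gives the same bound for the binary function $F$.

\textbf{Step 5: General functions.}

Replace $f$ by the cubic map $\hat f$ of Fact~\ref{f:ik}, which has $s=S^{O(1)}$ monomials. Apply \eqref{eq:mono} to each coordinate, and realize each entry with error $\epsilon/s$ by Step~4. By Property~\ref{pr:comp}, this realizes $f$ with error $\epsilon$ at length $O(s\ln^3(s/\epsilon))$. Apart from the one fixed encoder of Step~4, every operation is explicit. Since every function has a branching program, $W$ is universal.
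\end{IEEEproof}

Some asymmetry is necessary for this theorem.

\begin{property}\label{pr:sym}
If a Boolean function is realized on a symmetric channel with error $\epsilon<1/4$, then it is affine.
\end{property}
\begin{IEEEproof}
Adding a fixed word to the channel input only relabels the outputs. Hence $\|P_x-P_{x'}\|$ depends only on $x+x'$. This distance is at most $2\epsilon<1/2$ when $f(x)=f(x')$, and at least $1-2\epsilon>1/2$ otherwise. Thus $f(x)+f(x')=f(x+x')+f(0)$.
\end{IEEEproof}

Together with Property~\ref{pr:generic} and Theorem~\ref{thm:main}, this gives a dichotomy.

\begin{corollary}\label{cor:dich}
A binary-input binary-output channel of positive capacity is universal if and only if it is not a BSC.
\end{corollary}

\textbf{Remark 2:} With more outputs, asymmetry alone is not sufficient. Let $W$ act as a noiseless channel or as a Z-channel with equal probabilities, and let the receiver know which. Suppose that $x_1x_2$ is realized with error $\epsilon$.

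Each of the three nonzero linear forms of $x$ separates two points of $\{00,01,10\}$. So the noiseless coordinates determine some such form with probability at most $6\epsilon$. The set of Z-channel positions has the same law as the set of noiseless positions, so the code bits on it also determine no form, except with probability $6\epsilon$. When they determine none, the message $10$ has an encoding that vanishes on those positions, and adding it only relabels outputs. Hence
\[
1-2\epsilon\le\|P_{01}-P_{11}\|\le\|P_{11}-P_{00}\|+\|P_{00}-P_{01}\|,\qquad
\|P_{11}-P_{00}\|\le\|P_{01}-P_{10}\|+6\epsilon .
\]
Both $\|P_{00}-P_{01}\|$ and $\|P_{01}-P_{10}\|$ are at most $2\epsilon$, so $\epsilon\ge1/12$.

\section{Complexity of the polarization factor}\label{sec:pf}
Let $\mathrm{PF}_W$ be the following promise problem. The input is a generator matrix of a linear code $\C$ of length $L\ge3$. The task is to decide whether
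\[
\Lambda(\C)\le1/L\qquad\text{or}\qquad\Lambda(\C)\ge1-1/L .
\]
We call a channel \emph{finite rational} if it has finitely many outputs and rational transition probabilities.

\begin{theorem}\label{thm:pf}
For every strongly asymmetric channel $W$, the problem $\mathrm{PF}_W$ is $\SZKL$-hard under deterministic polynomial-time many-one reductions. If $W$ is also finite rational, the problem is $\SZKL$-complete, in the sense that it is equivalent under these reductions to the problem of Fact~\ref{f:sd}.
\end{theorem}
\begin{IEEEproof}
\textbf{Step 1: Hardness.}

Let $(f_0,f_1)$ be an instance of Fact~\ref{f:sd} of size $S$, and let $\tau_0$ be the distance between its two laws. The map $f(u,\rho)=f_u(\rho)$ has branching-program size $O(S)$. Realize it with error $1/200$ by Theorem~\ref{thm:main}.

Make $\rho$ uniform and regard it as part of the encoder's randomness. This gives a linear encoder for the single bit $u$. Its two output laws have distance at least $\tau_0-1/100$, by the decoder in Definition~\ref{def:enc}. They have distance at most $\tau_0+1/100$, by the laws $S_z$.

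Since $(2/3-1/100)^2>1/3+1/100$, Fact~\ref{f:sv} applies. SC and PC operations preserve linearity. We obtain a linear encoder
\begin{equation}\label{eq:bit}
u\mapsto ua+rB
\end{equation}
of length polynomial in $S$ and $n$. The distance $\tau$ between its output laws is at least $1-2^{-n}$ if $\tau_0\ge2/3$, and at most $2^{-n}$ if $\tau_0\le1/3$.

Let $\C$ consist of all words $(u,\,ua+rB)$. Property~\ref{pr:tv} gives $\Lambda\le h_{\rm b}(2^{-n-1})/I(W)$ in the first case, and $\Lambda\ge1-2^{-n}$ in the second. Take $n=S+n_0$ with a sufficiently large constant $n_0$. Then both errors are at most $1/L$.

\textbf{Step 2: The converse reduction.}

If the first coordinate of $\C$ is identically zero, then $\Lambda=0$. Otherwise, Gaussian elimination gives affine parametrizations of the codewords with $X_1=0$ and with $X_1=1$.

Each channel output can be sampled by computing one parity and comparing a random binary integer with fixed thresholds. For a finite rational channel, this gives branching programs of polynomial size that sample the two conditional laws of $Y_2^L$ within distance $1/100$.

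For large $L$, Property~\ref{pr:tv} shows that $\tau\ge0.9$ when $\Lambda\le1/L$, and that $\tau\le0.1$ when $\Lambda\ge1-1/L$. The finitely many shorter codes are handled by a table.
\end{IEEEproof}

\section{Applications}\label{sec:app}
Throughout this section, $W$ is a fixed strongly asymmetric channel.

\subsection{Mutual information of a linear code}
\begin{corollary}\label{cor:mi}
For every fixed $\gamma\in(0,1)$, approximating $I(\C)$ within $L^{1-\gamma}$, given a generator matrix of a code of length $L$, is $\SZKL$-hard under polynomial-time Turing reductions.
\end{corollary}
\begin{IEEEproof}
Let $\C'$ be $\C$ with its first coordinate deleted. The chain rule gives
\begin{equation}\label{eq:chain}
I(\C)-I(\C')=\Lambda(\C)I(W).
\end{equation}
The direct sum of $t$ copies of a code has $t$ times its MI. With $t=L^{\lceil2/\gamma\rceil}$, an approximation for the direct sum gives each MI in \eqref{eq:chain} within $(tL)^{1-\gamma}/t\le1/L$. This decides $\mathrm{PF}_W$ for large $L$.
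\end{IEEEproof}

\subsection{Subchannels of general kernels}
For an invertible binary matrix $G$, let $\C_G(i)$ be the subcode spanned by rows $i,\dots,L$. Let $I_G(i)$ be the MI between the coefficient $U_i$ of row $i$ and the channel output, when a uniform word of $\C_G(i)$ is sent. For Ar{\i}kan's transform, this is the quantity that \cite{qw} decomposes into PFs.

\begin{corollary}\label{cor:ker}
Given $G$ and $i$, it is $\SZKL$-hard to decide whether $I_G(i)\ge0.99\ln2$ or $I_G(i)\le0.01\ln2$.
\end{corollary}
\begin{IEEEproof}
Take the encoder \eqref{eq:bit}, and let $\tau$ be the distance between its output laws. The MI between a uniform $u$ and the output lies between $\ln2-h_{\rm b}((1-\tau)/2)$ and $\tau\ln2$.

If $a$ lies in the row space of $B$, this MI is zero, and we output a fixed instance with small MI, such as a long serial combination. Otherwise, make a basis of that row space the last rows of $G$, place $a$ just before them, and complete these rows to a basis.
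\end{IEEEproof}

\textbf{Remark 3:} In $I_G(i)$ the earlier bits are frozen to zero. The symmetric capacity of the subchannel instead averages over their values. The two agree on symmetric channels but can differ on asymmetric ones. Corollary~\ref{cor:ker} makes no claim about the averaged quantity.

\subsection{Decoding under random noise}
Call a linear code of length $L$ \emph{reliable} if maximum-likelihood decoding of a uniform codeword sent over $W$ has block error probability at most $1/L$. A \emph{general decoder} is a randomized algorithm that takes a generator matrix and a channel output. For every reliable code, it must recover a uniformly chosen codeword with probability at least $1/2$. The probability includes the channel noise, so the decoder is free to fail on adversarial words.

\begin{corollary}\label{cor:dec}
Let $W$ be strongly asymmetric and finite rational. If $W$ has a polynomial-time general decoder, then every problem in $\SZKL$ has a randomized polynomial-time algorithm.
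\end{corollary}
\begin{IEEEproof}
We use the decoder to estimate $I(\C)$ for an arbitrary code of large length $L$ and dimension $K$. Let $U$ be its message and put $H=H(U\mid Y_1^L)$, so that $I(\C)=K\ln2-H$. Set $\gamma=I(W)/20$ and $t=L^3$.

Send $t$ independent messages, and write $\vec U,\vec Y$ for all the messages and outputs. Then $Z=-\ln\Pr(\vec U\mid\vec Y)$ is a sum of $t$ independent nonnegative terms of mean $H$. Each term exceeds $L+z$ with probability at most $2^Ke^{-L-z}\le e^{-z}$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr\{|Z-tH|>\gamma t\}\le e^{-\Omega(L)} .
\end{equation}

For each integer $0\le s\le2tL$, choose a uniform linear map $\Phi_s:\F_2^{tK}\to\F_2^s$. Let $\C_s$ be the linear code consisting of the $t$ codewords followed by $L$ repetitions of each bit of $\Phi_s(\vec U)$. Its length is polynomial in $L$.

Suppose that $s\ln2\ge t(H+2\gamma)$. The repeated bits can be recovered except with probability $e^{-\Omega(L)}$, because $W_0\ne W_1$. At most $e^{t(H+\gamma)}$ messages have posterior probability at least $e^{-t(H+\gamma)}$. By \eqref{eq:bern}, the true message is among them except with probability $e^{-\Omega(L)}$. Each of the others has the same image under $\Phi_s$ with probability $2^{-s}$. The optimal block error, averaged over $\Phi_s$, is thus $e^{-\Omega(L)}$. By Markov's inequality, $\C_s$ is reliable except with probability $e^{-\Omega(L)}$.

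Suppose instead that $s\ln2\le t(H-2\gamma)$. Even if $\Phi_s(\vec U)$ is given without noise, a deterministic decoder has at most $2^s$ possible answers for each $\vec Y$. By \eqref{eq:bern}, its success probability is at most
\[
e^{-\Omega(L)}+2^se^{-t(H-\gamma)}=e^{-\Omega(L)} .
\]
By averaging, the same bound holds for randomized decoders.

For each $s$, simulate $L$ transmissions of $\C_s$ and run the general decoder. Let $\hat s$ be the least $s$ with at least $L/4$ successes. With probability $1-e^{-\Omega(L)}$,
\[
\Bigl|\frac{\hat s\ln2}t-H\Bigr|\le2\gamma+\frac1t .
\]
Applying this to $\C$ and $\C'$ in \eqref{eq:chain} estimates $\Lambda(\C)$ within $1/5+o(1)$. This decides $\mathrm{PF}_W$, and Theorem~\ref{thm:pf} completes the proof.
\end{IEEEproof}

For example, an efficient general decoder for the channel with crossover probabilities $0.110$ and $0.111$ would decide graph isomorphism and quadratic residuosity in randomized polynomial time.

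\section{Discussions}\label{sec:dis}
\subsection{Conclusion}
On a strongly asymmetric channel, linear relations among the inputs can express any computation by branching programs. The source of this power is the parity dependence \eqref{eq:delta} of a single parallel combination. As a result, no efficient method evaluates the PFs of arbitrary linear relations on arbitrary BMCs, even coarsely, unless all of $\SZKL$ is easy. Under the same assumption, an efficient polarization decomposition for all BMCs must rely on special structure in the kernel.

\subsection{Future works}
Our results do not cover the BSC or the binary-input Gaussian channel. Property~\ref{pr:sym} shows that a hardness proof there cannot proceed by realizing nonlinear Boolean functions. The averaged subchannel capacity of Remark~3 belongs with this open case, because uniform frozen bits symmetrize the channel.

Two further questions remain. The first is to characterize the universal channels with more than two outputs; Definition~\ref{def:asym} gives a sufficient condition, and Remark~2 shows that asymmetry alone does not suffice. The second is whether Corollary~\ref{cor:mi} holds with error $cL$ for some constant $c>0$.

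\appendices
\section{Proof of Property \ref{pr:generic}}\label{app:a}
(a) Since $p_0+p_1\ne1$ and $\E T=0$, the variable $T$ takes two nonzero values $t_0,t_1$ of opposite signs. If $|t_0|=|t_1|$, then $Q$ is uniform, which forces $p_0=p_1$. So $|t_0|\ne|t_1|$, and in particular $\eta<1$. Choose $\xi$ with $\xi\ln|t_0/t_1|=\pi$. Then $\sgn(T)|T|^{\mathrm i\xi}$ is constant, so $\alpha=1$.

(b) Outside a null set, all transition probabilities are positive and $0<|T(y)|<1$ for every $y$. At such a channel $T$ takes both signs. Every small perturbation of the vector $T$ is therefore attained by some channel, since $Q$ can be adjusted to keep $\E T=0$.

It follows that, for each nonzero integer vector $(n_y)$, the product $\prod_yT(y)^{2n_y}$ is a nonconstant rational function of the channel. It equals one only on a null set. Hence the numbers $\ln|T(y)|$ are linearly independent over $\mathbb Q$ for almost every channel.

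By Kronecker's theorem, some $\xi$ then makes $|T(y)|^{\mathrm i\xi}$ arbitrarily close to $\sgn T(y)$ for all $y$ at once. Thus $\alpha=1$, while $\eta<1$.

\section{Proof of Property \ref{pr:tv}}\label{app:b}
Let $M=\E[(-1)^{X_1}\mid Y_2^L]$. As $X_1$ is uniform, $\E|M|=\tau$. Let $J(\mu)$ be the MI of $W$ when its input satisfies $\E(-1)^X=\mu$. Then $\Lambda I(W)=\E J(M)$.

The function $J$ is concave, with $J(\pm1)=0$ and $J(0)=I(W)$. Hence $J(\mu)\ge(1-|\mu|)I(W)$, which gives the first inequality. The second follows from $J(\mu)\le h_{\rm b}((1-|\mu|)/2)$ and Jensen's inequality.

For the third, the Markov chain $Y_1-X_1-Y_2^L$ gives $(1-\Lambda)I(W)=I(Y_1;Y_2^L)$. The law of $Y_1$ given $Y_2^L$ is $(1+MT)Q$, at distance $|M|\,\E|T|/2$ from $Q$. Pinsker's inequality gives
\[
I(Y_1;Y_2^L)\ge\tfrac12\E M^2\,(\E|T|)^2\ge\tfrac12\tau^2(\E|T|)^2 .
\]

\end{document}
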